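\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tsl}{T_{\mathrm{SL}}}
\newcommand{\Texp}{T_{\mathrm{exp}}}
\newcommand{\Tcon}{T_{\mathrm{con}}}
\DeclareMathOperator{\lca}{lca}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}

\title{Hierarchical Clustering Cannot Satisfy Consistency Without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

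\begin{document}
\maketitle

\begin{abstract}
Kleinberg's axioms of scale invariance, richness, and consistency are contradictory for partitions, but Kuroda, Dreveton, Grossglauser, and Thiran recently found uncountably many methods that satisfy their hierarchical analogs. We ask whether any such method avoids the chaining for which single linkage is known. We show that none does, and that consistency alone is responsible, even for randomized methods with unlimited running time. The best approximation ratio of a consistent method for Dasgupta's cost is $\Theta(n/(\log n\log\log n))$, and it is attained by single linkage with exponential noise. For the $k$-diameter objective the best ratio is $\Theta(k)$, and for $k$-median and $k$-means with fixed $k\ge2$ it is $\Theta(n)$; single linkage attains these. The obstruction also appears on random data. Take a sample from any distribution with compact connected support, and add arbitrarily weak isotropic noise of variable magnitude in dimension of order at least $\log n$. Then every cut of a consistent hierarchy into $o(n)$ clusters is asymptotically independent of the positions of the points.
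\end{abstract}

\section{Introduction}

There are two established ways of saying what a good clustering method is. One lists axioms that the method should obey. The other fixes an objective, or a model of the data, and measures the quality of the output. The first approach was shaped by the theorem of \citet{kleinberg} that no map from dissimilarities to partitions is scale invariant, rich, and consistent.

\citet{kuroda} showed that this contradiction is specific to partitions. Their hierarchical versions of the three axioms, together with permutation invariance, are satisfied by uncountably many methods, which they call admissible. Their examples, however, are of two kinds. Most report a set only when it passes a separation test, and may therefore report very little. The remaining one is single linkage, which suffers from \emph{chaining}: it joins distant dense regions before it has attached the loose points lying next to them. Since the admissible class is so large, one may hope that it has better members. This leads to the question studied here:
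\begin{quote}
\emph{Can a hierarchical method satisfy Kleinberg's axioms and do substantially better than single linkage by the standard measures of quality?}
\end{quote}

Our first main result settles this question for the cost function of \citet{dasgupta}. Every hierarchy is an $n/2$-approximation for this cost, and an $O(\sqrt{\log n})$-approximation can be computed in polynomial time. We prove that the best ratio of a consistent method is $\Theta(n/(\log n\log\log n))$. The lower bound uses no other axiom and allows randomization. The upper bound is attained by multiplying the dissimilarities by independent exponential variables and running single linkage. Among admissible methods, which are deterministic and permutation invariant, the best ratio is $\Theta(n/\log n)$.

Our second main result concerns cuts, that is, partitions made of clusters of the hierarchy. \citet{kuroda} end their paper by asking about the trade-offs involved in selecting one. We show that on a natural class of data there is no useful cut to select. If a signal with connected support is observed under arbitrarily weak high-dimensional noise, then in every cut with sublinearly many blocks, the blocks that hold almost all of the points look like random subsamples of the data. We also determine the best ratios that cuts can achieve for the classical flat objectives. Table~\ref{tab} collects the approximation results.

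\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Objective & Without axioms & Under consistency & Attained by\\
\midrule
Dasgupta's cost & $O(\sqrt{\log n})$ & $\Theta\bigl(n/(\log n\log\log n)\bigr)$ & noisy single linkage\\
$k$-diameter & $O(1)$ & $\Theta(k)$ & single linkage\\
$k$-median, $k$-means (fixed $k\ge2$) & $O(1)$ & $\Theta(n)$ & single linkage\\
\bottomrule
\end{tabular}
\caption{Approximation ratios of hierarchical methods. The second column lists known polynomial-time guarantees (see Section~\ref{sec:related}). The third is proved here and allows any running time.}
\label{tab}
\end{table}

Both results come from the same tension. Consistency says that a cluster survives when the points outside it are pushed away. We push well-connected outsiders away until they resemble loosely attached members. The cluster then has very many equally plausible rivals, and a hierarchy has room for few of them. A consistent method therefore cannot often accept loose points while rejecting tight ones, and this is chaining.

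Earlier lower bounds of this kind concern particular linkage rules \citep{hartigan,dasguptalong,ckmm}. Ours hold for every method obeying the axiom. Section~\ref{sec:related} gives a fuller comparison.

\subsection{Definitions and Notation}

Let $\cX=[n]$. A \emph{dissimilarity} $d$ assigns a positive number to each unordered pair of distinct items. A \emph{hierarchy} $\Psi$ is a family of nonempty subsets of $\cX$, called clusters, that contains $\cX$ and all singletons, and in which any two sets are nested or disjoint. The \emph{children} of a non-singleton cluster are the maximal clusters strictly inside it; they partition it. For a pair $e$, $\lca_\Psi(e)$ is the smallest cluster containing $e$. A \emph{cut} of $\Psi$ is a partition $\cC$ of $\cX$ with $\cC\subseteq\Psi$. The \emph{trace} of a set $C$ on a set $U$ is $C\cap U$.

A \emph{method} maps dissimilarities to hierarchies. A \emph{randomized method} is a method that also depends on a random seed, drawn independently of the input. All maps are assumed measurable. We identify a graph $G$ on $\cX$ with the dissimilarity equal to $1$ on edges and $n^3$ on non-edges.

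\subsection{Structure of the Paper}

Section~\ref{sec:main} recalls the axioms and states the main theorems. Section~\ref{sec:methods} presents the methods that are optimal for Dasgupta's cost, and Section~\ref{sec:lower} proves the matching lower bounds. Section~\ref{sec:cuts} treats cuts. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and open questions. The remaining proofs are in the Appendix.

\subsection{Use of Large Language Models (LLM)}

The results and text of this paper were produced by a language model. No proof relies on computation.

\section{From Achievability to Inapproximability}
\label{sec:main}

\subsection{The Hierarchical Axioms}

Given a partition $\cC$, we call $d'$ a \emph{$\cC$-strengthening} of $d$ if $d'\le d$ on pairs inside a block and $d'\ge d$ on all other pairs. For a permutation $\phi$, write $d_\phi(x,y)=d(\phi^{-1}x,\phi^{-1}y)$.

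\begin{definition}[\citealp{kuroda}]
A method $T$ is \emph{admissible} if it is
\begin{enumerate}[nosep]
\item \textbf{scale invariant}: $T(\beta d)=T(d)$ for all $\beta>0$;
\item \textbf{partition rich}: every partition is a cut of $T(d)$ for some $d$;
\item \textbf{partition consistent}: every cut $\cC$ of $T(d)$ is a cut of $T(d')$ whenever $d'$ is a $\cC$-strengthening of $d$;
\item \textbf{permutation invariant}: $T(d_\phi)=\phi\cdot T(d)$ for all $\phi$.
\end{enumerate}
\end{definition}

Single linkage $\Tsl(d)$ consists of the connected components of the graphs $\{e:d(e)\le r\}$, $r\ge0$. It is admissible \citep{kuroda}.

Our lower bounds apply to larger classes. For a nonempty set $C$, let $\cP_C$ be the partition into $C$ and the singletons outside $C$. It is a cut of every hierarchy that contains $C$.

\begin{definition}
A randomized method $T$ is \textbf{consistent} if it is partition consistent for every value of the seed. It is \textbf{marginally consistent} if
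\[
\P\bigl(C\in T(d')\bigr)\ge\P\bigl(C\in T(d)\bigr)
\]
for every $C$, every $d$, and every $\cP_C$-strengthening $d'$ of $d$.
\end{definition}

Admissible methods are consistent, and consistent methods are marginally consistent.

\subsection{The Price of Consistency}

Associate with $d$ the similarities $w_e=1/d(e)$. Dasgupta's cost and its optimum are
\[
\cost_d(\Psi)=\sum_e w_e\,|\lca_\Psi(e)|,\qquad \OPT(d)=\min_\Psi\cost_d(\Psi).
\]
The \emph{ratio} of a randomized method $T$ is $\sup_d\E\cost_d(T(d))/\OPT(d)$.

\begin{theorem}
\label{thm:dasgupta}
For Dasgupta's cost, as $n\to\infty$:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item the best ratio of a consistent randomized method is $\Theta\bigl(n/(\log n\log\log n)\bigr)$;
\item the best ratio of an admissible method is $\Theta(n/\log n)$;
\item every marginally consistent method has ratio $\Omega(n/\log^2n)$.
\end{enumerate}
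\end{theorem}

For the flat objectives we restrict to metric inputs. The \emph{$k$-diameter} cost of a partition is the largest diameter of a block. The \emph{$k$-median} and \emph{$k$-means} costs are $\sum_{C}\min_{c\in\cX}\sum_{x\in C}d(x,c)^a$ with $a=1$ and $a=2$. A hierarchy is charged for its best cut with at most $k$ blocks, and is compared with the best partition with at most $k$ blocks. The ratio is again the worst case over inputs of the expected quotient.

\begin{theorem}
\label{thm:flat}
Fix $k\ge2$ and let $n\to\infty$. The best ratio of a consistent randomized method lies between $k-o(1)$ and $2k-1$ for $k$-diameter, and is $\Theta(n)$ for $k$-median and $k$-means. Single linkage attains the upper bounds.
\end{theorem}

\subsection{Impossibility of Informative Cuts}

We now turn from worst-case inputs to samples. Let $\mu$ be a probability measure on $\R^m$ whose support is compact, connected, and of diameter at most $1$. Fix $\eps\in(0,1]$ and view $\R^m$ as a subspace of $\R^p$. The method receives the Euclidean distances between the points
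\begin{equation}
\label{eq:model}
X_i=Y_i+\eps R_i\Theta_i,\qquad i\in[n].
\end{equation}
The signals $Y_i$ have law $\mu$, the radii $R_i$ have a common law $\rho$, the directions $\Theta_i$ are uniform on the unit sphere of $\R^p$, and all these variables are independent.

Let $\mu_C$ be the empirical law of $(Y_i)_{i\in C}$, and let $W_1$ be the Wasserstein distance. We measure what the best cut reveals about the signal by
\[
I_k=\max_{\cC}\sum_{C\in\cC}\frac{|C|}{n}\,W_1(\mu_C,\mu),
\]
where $\cC$ ranges over the cuts of the output with at most $k$ blocks. The maximum amounts to letting the cut be selected with knowledge of the $Y_i$.

\begin{theorem}
\label{thm:cuts}
There is a constant $K=K(m,\eps)$ with the following property. Let $n\to\infty$ and $p\ge K\log n$. For every sequence of marginally consistent methods, $\E I_k\to0$ in each of these cases:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
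\item $\rho$ is a fixed law on $[1/2,2]$ other than a point mass, and $k=o(n)$;
\item the noise is Gaussian, $R_i\Theta_i\sim N(0,\mathrm{Id}_p/p)$, with $p\le n^{o(1)}$ and $k\le n^{1-\Omega(1)}$, and there is $c>0$ such that $\mu(B(y,u))\ge cu^m$ for all $y$ in the support and all $u\le1$.
\end{enumerate}
\end{theorem}

For example, $\mu$ may consist of two tight groups of mass $0.499$ each, joined by a faint bridge, and $\eps$ may be $10^{-6}$. A hyperplane separates the groups perfectly. Yet no cut of a consistent hierarchy into $o(n)$ blocks separates them better than chance in the limit.

\section{Explicit Construction of Optimal Methods}
\label{sec:methods}

The upper bounds in Theorem~\ref{thm:dasgupta} are attained by two classical graph procedures. We prove the two propositions below in Appendix~\ref{app:methods}.

\subsection{Noisy Single Linkage}

Let $(\xi_e)$ be independent exponential variables of mean $1$, one for each pair, and define
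\[
\Texp(d)=\Tsl(\xi d),\qquad (\xi d)(e)=\xi_e\,d(e).
\]
This is the hierarchy traced out by the random contraction algorithm of \citet{karger}. It is almost surely binary, and it is permutation invariant in law. For fixed $\xi$, the map $d\mapsto\xi d$ is bijective, commutes with scaling, and preserves strengthenings. Hence $\Texp$ is scale invariant, partition rich, and partition consistent for every value of the seed.

\begin{proposition}
\label{prop:exp}
The ratio of $\Texp$ for Dasgupta's cost is $O\bigl(n/(\log n\log\log n)\bigr)$.
\end{proposition}

\subsection{The Connectivity Hierarchy}

For $|S|\ge2$, let $\lambda(S)$ be the least total similarity across a bipartition of $S$. Set $\lambda(S)=\infty$ for singletons, and define
\[
\Tcon(d)=\{S\ne\emptyset:\ \lambda(S')<\lambda(S)\text{ for all }S'\supsetneq S\}.
\]
These sets are the components of \citet{matula}, also known as strong components \citep{benczur}.

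\begin{proposition}
\label{prop:con}
$\Tcon$ is admissible, and its ratio for Dasgupta's cost is at most $2n/\ln n$.
\end{proposition}

\section{Consistency Forces Chaining}
\label{sec:lower}

The lower bound in Theorem~\ref{thm:dasgupta}(ii) follows from symmetry alone. On the $n$-cycle, a permutation invariant method gives the clusters $\lca(e)$ of all edges the same size. Those of consecutive edges intersect, so they all coincide and equal $\cX$. The cost is at least $n^2$, whereas repeatedly halving arcs costs $O(n\log n)$.

This argument fails as soon as a method may break ties, either by using the labels or at random. This section shows that consistency removes almost all of the benefit of doing so.

\subsection{An Exchange Inequality}

Given a randomized method $T$, let $\widetilde T(d)=\phi^{-1}\cdot T(d_\phi)$, where $\phi$ is an independent uniform permutation. The new method is consistent, or marginally consistent, if $T$ is, and its ratio is no larger. It is also \emph{symmetric}: $\widetilde T(d_\psi)$ and $\psi\cdot\widetilde T(d)$ have the same law for every permutation $\psi$. It therefore suffices to prove lower bounds for symmetric methods.

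The next lemma says that a cluster is unlikely to contain many leaves while excluding many other neighbors. Its hypotheses involve only the trace of the cluster on a small window $U$. This will let us take a union bound over traces rather than over all subsets of $\cX$.

\begin{lemma}[Exchange inequality]
\label{lem:exchange}
Let $u_1a_1,\dots,u_Na_N$ be vertex-disjoint edges of a graph $G$, where $a_1,\dots,a_\ell$ have degree one. Let $U$ contain the vertices $u_i$ and all their neighbors. Let $S\subseteq U$ contain $u_1,\dots,u_N$ and $a_1,\dots,a_\ell$, but none of $a_{\ell+1},\dots,a_N$. If $T$ is symmetric and consistent, then
\[
\P\bigl(\text{some cluster of $T(G)$ has trace $S$ on $U$}\bigr)\le\binom N\ell^{-1}.
\]
If $T$ is symmetric and marginally consistent, the bound holds with an extra factor $2n$.
\end{lemma}

\begin{proof}
Let $S_0=S\setminus\{a_1,\dots,a_\ell\}$. Form a graph $G'$ from $G$ by doing the following for each $i$:
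\begin{itemize}[nosep]
\item delete all edges at $a_i$ except $u_ia_i$;
\item delete all edges from $u_i$ to $U\setminus S$ except $u_ia_i$;
\item join $u_i$ to every other vertex of $S_0$.
\end{itemize}
Every added edge lies inside $S$. Every deleted edge has an endpoint in $U\setminus S$, because the first operation does nothing for $i\le\ell$. Thus $G'$ is a $\cP_C$-strengthening of $G$ simultaneously for all sets $C$ with trace $S$.

In $G'$, the only neighbor of $a_i$ is $u_i$, and the neighborhood of $u_i$ is $(S_0\setminus\{u_i\})\cup\{a_i\}$. Every permutation of the $N$ pairs $(u_i,a_i)$ is therefore an automorphism of $G'$ that preserves $U$ and $S_0$. By symmetry, the $\binom N\ell$ traces
\[
S_0\cup\{a_j:j\in J\},\qquad J\subseteq[N],\ |J|=\ell,
\]
are equally likely to occur in $T(G')$. No two can occur together, since the corresponding clusters would intersect without being nested. Hence $S$ occurs in $T(G')$ with probability at most $\binom N\ell^{-1}$. If $T$ is consistent, $S$ occurs in $T(G')$ whenever it occurs in $T(G)$.

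If $T$ is marginally consistent, the expected number of clusters with trace $S$ is no larger in $T(G)$ than in $T(G')$. A hierarchy has fewer than $2n$ clusters, so by symmetry this number is at most $2n\binom N\ell^{-1}$.
\end{proof}

\subsection{A Tree of Cliques}

Let $b,h\ge1$ be integers, and set $q=12b$ and $M=2^{26}$. Take the complete binary tree with $2^h$ leaves. Replace each node $y$ by a clique $Q_y$ on $q$ vertices, and join the cliques of adjacent nodes by a perfect matching. For each leaf $x$ and each $c\in Q_x$, attach $M$ \emph{whiskers} to $c$, where a whisker is a path $c$--$u$--$a$ with two new vertices $u$ and $a$. Let $H_x$ consist of $Q_x$ and its whiskers, so that $|H_x|=(2M+1)q$.

The construction uses $n_0=(2^{h+1}-1)q+2^{h+1}Mq$ vertices. Given $b=O(\log n)$ and $n$ large, choose $h$ maximal with $n_0\le n$, and add isolated vertices to obtain a graph $G$ on $\cX$. Then
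\begin{equation}
\label{eq:size}
h\le\log_2n\qquad\text{and}\qquad n/3\le n_0\le 2^{h+2}Mq.
\end{equation}

\begin{lemma}
\label{lem:opt}
$\OPT(G)=O\bigl(nb(\log n+b)\bigr)$.
\end{lemma}

\begin{proof}
Let $D_y$ be the union of all cliques and whiskers at or below the node $y$. The sets $D_y$ and $Q_y$, together with $\cX$ and the singletons, form a hierarchy. The $2q$ matching edges from $Q_y$ to the cliques of its children lie in $D_y$. The sets $D_y$ at a given depth are disjoint, so matching edges cost at most $2qnh$ in total. There are at most $nq$ other edges, and each lies in a cluster $Q_y$ or $H_x=D_x$ of size at most $3Mq$. Non-edges contribute at most $1$.
\end{proof}

Fix a symmetric method $T$. For a leaf $x$, the clusters of $T(G)$ that miss at most $b$ vertices of $H_x$ pairwise intersect, so there is a smallest one, $C_x$. We say that $x$ is \emph{chained} if $C_x$ contains more than $8b$ vertices of the clique at the root. In other words, the method reaches the root before it has collected the whiskers at $x$.

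\begin{lemma}
\label{lem:chained}
If $T$ is consistent, each leaf is chained with probability at least $1-h8^{-b}$. If $T$ is marginally consistent, this probability is at least $1-2nh8^{-b}$.
\end{lemma}

\begin{proof}
Suppose that $x$ is not chained. Since $|C_x\cap Q_x|\ge11b$, the path from $x$ to the root contains a node $y'$ with parent $y$ such that $|C_x\cap Q_{y'}|>8b\ge|C_x\cap Q_y|$. There are $h$ possibilities for this pair; fix one.

Let $U$ be the union of $H_x$ and the cliques of $y$, $y'$, and their neighbors in the tree, of which there are at most six in all. Call $S\subseteq U$ \emph{critical} if
\[
|H_x\setminus S|\le b\qquad\text{and}\qquad|S\cap Q_{y'}|>8b\ge|S\cap Q_y|.
\]
We bound the probability that some cluster has a critical trace. The number of critical sets is at most
\[
2^{6q}\sum_{i\le b}\binom{|H_x|}{i}\le2^{72b}(36eM)^b\le(2^{79}M)^b.
\]

Fix a critical $S$. There are $4b$ disjoint edges in $Q_y\cup Q_{y'}$ from $S$ to its complement. Indeed, if $|S\cap Q_y|\ge4b$, they can be found inside $Q_y$, because $|Q_y\setminus S|\ge4b$. Otherwise they can be found in the matching from $S\cap Q_{y'}$ to $Q_y$. Moreover, at least $Mq-b\ge8Mb$ whiskers at $x$ have both new vertices in $S$; take the terminal edges of $8Mb$ of them. Together these edges satisfy the hypotheses of Lemma~\ref{lem:exchange}, with $\ell=8Mb$ and $N=\ell+4b$. For consistent $T$, the trace $S$ thus occurs with probability at most
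\[
\binom{8Mb+4b}{4b}^{-1}\le(2M)^{-4b}.
\]
The union bound gives $h\,(2^{79}M)^b(2M)^{-4b}=h\,(2^{75}/M^3)^b=h8^{-b}$. For marginally consistent $T$, the bound is multiplied by $2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dasgupta}]
In view of Propositions~\ref{prop:exp} and~\ref{prop:con} and the example of the cycle, only the lower bounds in (i) and (iii) remain. Take $b=\lceil\log_2\log_2n\rceil$ for (i), and $b=\lceil\log_2n\rceil$ for (iii). By Lemma~\ref{lem:chained}, the number $Z$ of chained leaves satisfies $\E Z\ge\frac34 2^h$ for large $n$. By Lemma~\ref{lem:opt}, it suffices to show that the expected cost of $T(G)$ is $\Omega(n^2)$.

We first claim that, for every leaf $x$, at least $b/2$ edges $e$ inside $H_x$ satisfy $\lca(e)\supseteq C_x$. Partition $\cX$ into the children of $C_x$ and the complement of $C_x$. Every edge between two parts has the required property. Each part misses more than $b$ vertices of $H_x$: the children by minimality of $C_x$, and the complement because $|H_x|>2b$. If $Q_x$ is split, at least $q-1$ of its edges join different parts. Otherwise, the part containing $Q_x$ misses more than $b$ whisker vertices, so more than $b/2$ whiskers contain such an edge. This proves the claim.

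The clusters $C_x$ of chained leaves each contain a majority of the root clique. They are therefore nested, say $C_{x_1}\subseteq\dots\subseteq C_{x_Z}$. It follows that $|C_{x_j}|\ge j(|H_x|-b)\ge2Mqj$, and so
\[
\cost_G(T(G))\ge\sum_{j=1}^Z\frac b2\cdot2Mqj\ge\frac{M(qZ)^2}{24}.
\]
By \eqref{eq:size}, $q\,\E Z\ge n/(16M)$. Jensen's inequality completes the proof.
\end{proof}

The proof uses only that edges have a smaller dissimilarity than non-edges, and that non-edges have negligible similarity. It thus applies equally to metrics with values $1$ and $2$ and similarities $2-d$. Nor do the bounds in (i) and (iii) depend on ties. Multiplying the dissimilarities by fixed distinct factors close to $1$ removes all ties from graph inputs, and precomposing a method with this operation preserves both forms of consistency.

\section{The Cuts of a Consistent Hierarchy}
\label{sec:cuts}

In a sample from a continuous distribution, no two points are exactly interchangeable. We replace the automorphisms of Section~\ref{sec:lower} by a change of measure.

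\subsection{A Tilting Inequality}

\begin{definition}
A \emph{type model} consists of a probability space $(\Omega,\nu)$, a reflexive measurable relation $\preceq$ on $\Omega$, and a dissimilarity $d_t$ for each $t\in\Omega^n$. We require that $d_t(i,j)$ depend on $t$ only through $t_i$ and $t_j$, and that no dissimilarity decrease when one type $t_i$ is replaced by a type $t_i'\succeq t_i$.
\end{definition}

Thus larger types are more loosely attached to the data. For probability measures on $\Omega$, write $\alpha\preceq\alpha'$ if they have a coupling $(s,s')$ with $s\preceq s'$ almost surely. In this subsection, $T$ is marginally consistent and $t_1,\dots,t_n$ are independent with law $\nu$.

\begin{lemma}[Tilting inequality]
\label{lem:tilt}
Let $\nu'\succeq\nu$ have density $g$ with respect to $\nu$. Then, for every $s\in[n]$,
\[
\E\sum_{C\in T(d_t),\,|C|=s}\ \prod_{i\in C}g(t_i)\le\frac ns.
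\]
\end{lemma}

\begin{proof}
Fix a set $C$ of size $s$. Its contribution to the left side is the probability that $C$ is a cluster when the types inside $C$ have law $\nu'$ and those outside have law $\nu$. Use the coupling to raise each outside type, independently, to a type of law $\nu'$. This is a $\cP_C$-strengthening. The contribution of $C$ is therefore at most the probability that $C$ is a cluster when all types have law $\nu'$. These probabilities sum to at most $n/s$, because distinct clusters of equal size are disjoint.
\end{proof}

The lemma implies that loose types cannot be over-represented in large clusters. They can be under-represented in a single cluster. They cannot, however, be under-represented in all the blocks of a cut, since the blocks cover $\cX$. To make this precise, for bounded $f\colon\Omega\to\R$ and $k\le n$, put
\[
f(C)=\sum_{i\in C}f(t_i),\qquad\|f\|=\frac1n\,\E\max_\cC\sum_{C\in\cC}|f(C)|,
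\]
where $\cC$ ranges over the cuts of $T(d_t)$ with at most $k$ blocks. Note that $\|\cdot\|$ is a seminorm.

\begin{proposition}
\label{prop:balance}
If $\alpha\preceq\alpha'$ have densities $f,f'\le B$ with respect to $\nu$, then $\|f'-f\|\le K_0B\,(k/n)^{1/4}$, where $K_0$ is an absolute constant.
\end{proposition}

\begin{proof}
Let $\eta=(k/n)^{1/4}$, $\varphi=(f'-f)/B$, and $g=1+\eta\varphi/2$. Then $|\varphi|\le1$, and
\[
g\nu=\Bigl(\nu-\frac{\eta}{2B}\alpha\Bigr)+\frac{\eta}{2B}\alpha'\succeq\nu,
\]
because the measure in parentheses is nonnegative. Call $C$ \emph{biased} if $\varphi(C)\ge\eta|C|$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, a biased set of size $s$ has $\prod_{i\in C}g(t_i)\ge e^{\eta^2s/4}$. By Lemma~\ref{lem:tilt}, the expected total size of the biased clusters of size $s$ is at most $ne^{-\eta^2s/4}$.

Consider $\sum_{C\in\cC}\varphi(C)^+$ for a cut with at most $k$ blocks. The unbiased blocks contribute at most $\eta n$. The blocks of size at most $\eta^{-3}$ contribute at most $k\eta^{-3}=\eta n$. Hence
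\[
\frac1n\,\E\max_\cC\sum_{C\in\cC}\varphi(C)^+\le2\eta+\sum_{s>\eta^{-3}}e^{-\eta^2s/4}\le2\eta+5\eta^{-2}e^{-1/(4\eta)}=O(\eta).
\]
Finally, $\sum_C|\varphi(C)|=2\sum_C\varphi(C)^+-\varphi(\cX)$. The last term does not depend on the cut and has mean zero.
\end{proof}

The hypothesis of Proposition~\ref{prop:balance} has a direction, but its conclusion does not. We may therefore apply it along any sequence of laws in which consecutive terms are comparable, in either order.

\begin{example}[Degree-corrected block models]
Consider the following instance of the model of \citet{karrer}. Each item has a uniform type $(z,\theta)\in\{1,2\}\times\{\gamma,1\}$. Items $i$ and $j$ are adjacent with probability $\theta_i\theta_jp_{\rm in}$ if $z_i=z_j$, and $\theta_i\theta_jp_{\rm out}$ otherwise, where $\gamma p_{\rm in}\le p_{\rm out}<p_{\rm in}$. Generate the edges by thresholding independent uniform variables, and condition on these variables. This is a type model in which $(z,1)\preceq(z',\gamma)$ for all $z,z'$. Proposition~\ref{prop:balance} and the triangle inequality give $\|\one_{z=1}-\one_{z=2}\|=O((k/n)^{1/4})$. No cut with $o(n)$ blocks correlates with the communities, however dense the graph is.
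\end{example}

\subsection{Proof of Theorem~\ref{thm:cuts}}

\emph{1. Conditioning.} For a unit vector $v$ we have $\P(|\langle\Theta_i,v\rangle|>s)\le2e^{-ps^2/2}$ \citep{ball}. Let $\Pi$ be the projection onto $\R^m$. If $K$ is large enough, a union bound shows that, with probability $1-o(1)$,
\begin{equation}
\label{eq:directions}
|\langle\Theta_i,\Theta_j\rangle|\le1/8\quad(i\ne j)\qquad\text{and}\qquad|\Pi\Theta_i|\le\eps/8\quad(i\in[n]).
\end{equation}
As $I_k\le1$, we may condition on directions satisfying \eqref{eq:directions}. In case (b), we also condition on all radii lying in $[1/2,2]$. This event has probability $1-ne^{-\Omega(p)}=1-o(1)$, and it leaves the radii independent; we still write $\rho$ for their law.

In both cases there are $r_0$, $\delta>0$, and a constant $\pi>0$ such that
\[
\rho(R\le r_0)\ge\pi\qquad\text{and}\qquad\rho(R\ge r_0+\delta)\ge\pi.
\]
In case (a), $\delta$ is fixed. In case (b), the central limit theorem for $R^2$ allows $r_0=1$ and $\delta=p^{-1/2}$.

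\medskip\noindent
\emph{2. The type model.} The type of an item is $(y,r)\in\operatorname{supp}\mu\times[1/2,2]$, with law $\nu=\mu\otimes\rho$. For any assignment of types, let $x_i=y_i+\eps r_i\Theta_i$. Then $|x_i-x_j|\le5$, and \eqref{eq:directions} gives, for $j\ne i$,
\[
\langle x_i-x_j,\Theta_i\rangle\ge-\eps/8+\eps/2-\eps/4=\eps/8.
\]
In particular, the points are distinct. If the type of $i$ changes to $(y_i',r_i')$ with $r_i'\ge r_i$, then
\[
|x_i'-x_j|^2-|x_i-x_j|^2\ge2\langle x_i-x_j,x_i'-x_i\rangle\ge\frac{\eps^2}4(r_i'-r_i)-10\,|y_i'-y_i|.
\]
With $L=40/\eps^2$, we therefore obtain a type model by declaring
\[
(y,r)\preceq(y',r')\iff r'-r\ge L\,|y'-y|.
\]

\medskip\noindent
\emph{3. Crossing the support.} Let $0<u\le\delta/(8L)$, and let $\kappa$ be the infimum of the masses of open balls of radius $u$ centered on the support. By compactness, $\kappa>0$. Choose a maximal subset of the support with pairwise distances at least $2u$, and let $V_1,\dots,V_N$ be its Voronoi partition of the support. Each cell has diameter at most $4u$ and mass at least $\kappa$, so $N\le1/\kappa$. Call two cells adjacent if their closures meet. The adjacency graph is connected because the support is.

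Let $\alpha_j=\mu(\cdot\mid V_j)\otimes\rho$, which has density $f_j=\one_{V_j}/\mu(V_j)$. Let $\alpha_j^-$ and $\alpha_j^+$ be obtained from $\alpha_j$ by conditioning on $R\le r_0$ and on $R\ge r_0+\delta$, respectively. All these laws have densities at most $1/(\pi\kappa)$. For adjacent cells $V_j$ and $V_l$,
\[
\alpha_j\succeq\alpha_j^-\preceq\alpha_l^+\succeq\alpha_l.
\]
For the outer relations, keep the signal fixed and couple the radii monotonically. For the middle one, any coupling works, since the signals differ by at most $8u\le\delta/L$.

Set $\zeta=K_0(k/n)^{1/4}/(\pi\kappa)$. Proposition~\ref{prop:balance} gives $\|f_j-f_l\|\le3\zeta$ for adjacent cells, and hence $\|f_j-f_l\|\le3N\zeta$ for all $j,l$. Because $\sum_l\mu(V_l)f_l=1$, we obtain $\|f_j-1\|\le3N\zeta$. Matching mass within cells first shows that $W_1(\mu_C,\mu)\le4u+\sum_j|\mu_C(V_j)-\mu(V_j)|$. Under the conditioning of step 1, it follows that
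\[
\E I_k\le4u+\sum_j\mu(V_j)\,\|f_j-1\|\le4u+\frac{3K_0}{\pi\kappa^2}\Bigl(\frac kn\Bigr)^{1/4}.
\]
In case (a), let $n\to\infty$ and then $u\to0$. In case (b), take $u=\delta/(8L)$. Then $u\to0$ and $\kappa^{-2}=O(p^m)=n^{o(1)}$, so the bound again tends to zero. \qed

\subsection{Scope of the Theorem}

\emph{Connectedness is necessary.} Suppose that the compact support splits into two parts at distance $\gamma>8\eps$, and that the radii are at most $2$. Single linkage at level $\gamma/2$ never joins the two parts. It does join any two points whose signals are within $\gamma/2-4\eps$. It thus has a cut with boundedly many blocks that separates the parts. In the setting of case (a), some consistent method has an informative sublinear cut at all small noise levels if and only if single linkage has one.

\emph{Contraction is not the cause.} The usual objection to consistency is that shrinking a cluster can create new structure inside it. The proof above never shrinks a distance. It only moves non-members away, and every input that it uses is Euclidean.

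\emph{Individual clusters can remain informative.} The method that returns all balls centered at item $1$, together with the singletons, is partition consistent, and its clusters reflect the geometry of the data. Theorem~\ref{thm:cuts} says that large informative clusters cannot be completed to a partition with few blocks.

\section{Related Work}
\label{sec:related}

The closest work is that of \citet{kuroda}, from which we take the axioms and the question about cuts. They use the partition $\cP_C$ to show that every admissible method reports all sufficiently well-separated clusters. We use it to limit what a method can report. They also rule out binary outputs by playing a symmetry of the input against nestedness. Lemma~\ref{lem:exchange} can be seen as a quantitative form of that argument, in which consistency creates the symmetry inside a small window.

Other axiomatic studies characterize single linkage or the family of linkage methods by adding requirements such as functoriality, coherence with spanning trees, or locality \citep{zadeh,carlsson,ackerman}. We assume none of these. The outer consistency of \citet{ackerman} concerns only the cuts at a fixed height of a dendrogram. Our results do not apply to that axiom, since $\cP_C$ is usually not such a cut. In the flat setting, \citet{redemption} reconcile Kleinberg's axioms with cost functions by weakening consistency.

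For Dasgupta's cost, \citet{charikar} and \citet{ckmm} obtained the ratio $O(\sqrt{\log n})$. The latter also showed that the common linkage rules have polynomial ratios in the worst case. Theorem~\ref{thm:dasgupta} gives a nearly linear bound for every consistent rule, under any tie-breaking or randomization. Hierarchies with constant ratios for all $k$ at once were constructed by \citet{dasguptalong}, \citet{plaxton}, and \citet{lin}, and \citet{price} study the loss caused by nestedness itself. That loss is a constant factor, so the gaps in Table~\ref{tab} are due to consistency. The order $k$ of the ratio of single linkage for radius and diameter was already known \citep{dasguptalong,complete}. What is new in Theorem~\ref{thm:flat} is that no consistent method improves on single linkage.

On the statistical side, \citet{hartigan} used percolation to show that single linkage fails to separate high-density clusters in dimension two and higher. His criterion concerns individual clusters, whereas Theorem~\ref{thm:cuts} concerns partitions of the whole sample. Its proof adapts the exponential tilting of \citet{chernoff} and uses the near-orthogonality of high-dimensional noise described by \citet{hall}. Our upper bounds decompose an optimal hierarchy by cluster size, as in \citet{charikar}, and inequality \eqref{eq:kkt} below is a continuous-time form of the sampling lemma of \citet{kkt}.

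\section{Conclusion}
\label{sec:conclusion}

Hierarchical outputs make Kleinberg's axioms compatible with one another, but not with good approximation or with informative cuts of connected noisy data. For each objective in Table~\ref{tab}, a version of single linkage already achieves the best order of approximation among consistent methods. Applications that need such guarantees, or a partition of overlapping groups, have to relax partition consistency.

Three questions remain open. Theorem~\ref{thm:cuts} needs an ambient dimension of order at least $\log n$, and we do not know what happens in fixed dimension two or higher. For marginally consistent methods, our bounds for Dasgupta's cost differ by a factor $\log n/\log\log n$. Finally, one could impose consistency only on a distinguished chain of cuts, and ask whether constant-factor guarantees then become possible.

\appendix

\section{Proofs for Section~\ref{sec:methods}}
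\label{app:methods}

Fix $d$ and an optimal hierarchy $\Psi$. Write $s_e=|\lca_\Psi(e)|$ and $\bar w=\sum_ew_e$, so that $\bar w\le\OPT=\sum_ew_es_e$. For $1\le s<n$, let $A_s(v)$ be the largest cluster of $\Psi$ that contains $v$ and has size at most $s$. For fixed $s$, these clusters partition $\cX$. A pair \emph{leaves} a set if exactly one of its endpoints lies in it. Every pair $e$ leaving $A_s(v)$ has $s_e>s$, and a given pair leaves $A_s(v)$ for at most $2s$ items $v$.

\subsection{Noisy Single Linkage: Proof of Proposition~\ref{prop:exp}}

Let each pair $e$ arrive at time $\xi_ed(e)$, which is exponential with rate $w_e$. The clusters of $\Texp(d)$ are the components of the graphs $G_t$ formed by the pairs that have arrived by time $t$. The idea is that a component can become large only by escaping from optimal clusters at many independent scales.

\medskip\noindent
\emph{1. Reduction to escape times.} Let $F(t)$ be the total weight of the pairs joining different components of $G_t$. By memorylessness, the number of components drops by one at rate $F(t)$, so $\int_0^\infty\E F(t)\,dt=n-1$. Since $F$ is nonincreasing,
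\begin{equation}
\label{eq:kkt}
\E F(t)\le\min(\bar w,n/t).
\end{equation}
Let $\tau_e$ be the time at which the endpoints of $e$ become connected, and let $\sigma_v$ be the first time at which the component of $v$ has more than $\sqrt n$ items. In $\Texp(d)$ we have $|\lca(e)|\le\sqrt n+\#\{v:\sigma_v\le\tau_e\}$. If $t<\sigma_v\le2t$, the pairs with $\tau_e\ge\sigma_v$ have total weight at most $F(t)$. Hence, with $t$ ranging over the integer powers of two,
\[
\cost_d(\Texp(d))\le\sqrt n\,\bar w+\sum_v\sum_tF(t)\,\one\{\sigma_v\le2t\}.
\]
Here $F(t)$ is nondecreasing, and the indicator is nonincreasing, in each of the independent variables $\xi_e$. The inequality of \citet{harris} states that two such bounded functions have nonpositive covariance. Therefore
\begin{equation}
\label{eq:escape}
\E\cost_d(\Texp(d))\le\sqrt n\,\bar w+\sum_v\sum_t\min(\bar w,n/t)\,\P(\sigma_v\le2t).
\end{equation}

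\noindent
\emph{2. Independent scales.} Let $g=\lfloor\sqrt{(\log_2n)/2}\rfloor$, and assume that $g\ge4$. For $0\le j<g^2$, call a pair $e$ leaving $A_{2^j}(v)$ \emph{short} for $(v,j)$ if $s_e\le2^{j+g}$, and \emph{long} otherwise. Let $\beta_j(v)$ be the total weight of the short pairs. Let $\gamma(v)$ be the total weight of the pairs that are long for $(v,j)$ for some $j$. Then
\[
\sum_{v,j}\beta_j(v)\le\sum_ew_e\sum_{j:\,2^j<s_e}2^{j+1}\le4\OPT,
\qquad
\sum_v\gamma(v)\le\sum_ew_e\sum_{j:\,2^{j+g}<s_e}2^{j+1}\le\frac{4\OPT}{2^g}.
\]
By averaging, there is a residue class $J\subseteq\{0,\dots,g^2-1\}$ modulo $g$ such that the means $\beta(v)=g^{-1}\sum_{j\in J}\beta_j(v)$ satisfy
\[
\sum_v\beta(v)\le4\OPT/g^2.
\]
For fixed $v$, the sets of short pairs for distinct $j\in J$ are disjoint, since they require $s_e\in(2^j,2^{j+g}]$. At least $g/2$ of these indices have $\beta_j(v)\le2\beta(v)$.

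All the sets $A_{2^j}(v)$ have size at most $\sqrt n$. If $\sigma_v\le2t$, then $G_{2t}$ contains a pair leaving each of them. It thus contains either a long pair, or a short pair for every $j\in J$. By independence,
\begin{equation}
\label{eq:tail}
\P(\sigma_v\le2t)\le\min\{1,2t\gamma(v)\}+\bigl(1-e^{-4t\beta(v)}\bigr)^{g/2}.
\end{equation}

\noindent
\emph{3. Summation.} Bound the first term of \eqref{eq:tail} by $\sqrt{2t\gamma(v)}$. Splitting at $t=n/\bar w$ gives two geometric series, so
\[
\sum_t\min(\bar w,n/t)\sqrt{2t\gamma(v)}=O\bigl(\sqrt{\bar wn\gamma(v)}\bigr).
\]
By the Cauchy--Schwarz inequality, the sum over $v$ is $O(n2^{-g/2}\OPT)$.

For the second term we may assume that $\beta(v)>0$. Its contribution to \eqref{eq:escape} is at most $4n\beta(v)\sum_xx^{-1}(1-e^{-x})^{g/2}$, where $x=4t\beta(v)$ ranges over a geometric sequence of ratio two. Put $x_0=\frac12\ln g$. The terms with $x\ge x_0$ sum to at most $2/x_0$. Each term with $x<x_0$ is at most $x(1-g^{-1/2})^{g/2-2}$, so these sum to at most $2x_0e^{-(g/2-2)/\sqrt g}$. The whole series is thus $O(1/\log g)$. Summing over $v$, we conclude that
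\[
\frac{\E\cost_d(\Texp(d))}{\OPT}=O\Bigl(\sqrt n+\frac n{2^{g/2}}+\frac n{g^2\log g}\Bigr)=O\Bigl(\frac n{\log n\log\log n}\Bigr).\qquad\qed
\]

\subsection{The Connectivity Hierarchy: Proof of Proposition~\ref{prop:con}}

\emph{1. Admissibility.} If $S$ and $S'$ intersect, every bipartition of their union splits one of them, so $\lambda(S\cup S')\ge\min\{\lambda(S),\lambda(S')\}$. Hence intersecting members of $\Tcon(d)$ are nested, and $\Tcon(d)$ is a hierarchy. Scale and permutation invariance are immediate. For richness, use the disjoint union of cliques on the blocks of the given partition. Each block has $\lambda\ge1$, and each of its proper supersets has $\lambda\le1/n$.

For consistency, let $\cC$ be a cut of $\Tcon(d)$, and let $\lambda'$ refer to a $\cC$-strengthening $d'$. Suppose that some $C\in\cC$ is missing from $\Tcon(d')$. Then there is $D\supsetneq C$ with $\lambda'(D)\ge\lambda'(C)\ge\lambda(C)$. Let $D^+$ be the union of the blocks meeting $D$, and let $C_0$ minimize $\lambda$ among these blocks. Consider a bipartition of $D^+$ under the original similarities. If it splits a block, its weight is at least $\lambda(C_0)$. If it does not, then it splits $D$, and it is crossed only by pairs whose similarity is at least as large under $d$ as under $d'$. Its weight is then at least $\lambda'(D)\ge\lambda(C_0)$. Thus $\lambda(D^+)\ge\lambda(C_0)$ and $D^+\supsetneq C_0$, contradicting $C_0\in\Tcon(d)$.

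\medskip\noindent
\emph{2. The cost of $\Tcon(d)$.} Let $S$ be a cluster with $r_S\ge2$ children. Each child has connectivity greater than $\lambda(S)$. Any union $U$ of at least two children has $\lambda(U)\le\lambda(S)$. Indeed, a maximal superset of $U$ with connectivity at least $\lambda(U)$ is a cluster, and if $\lambda(U)>\lambda(S)$, this cluster would lie strictly inside $S$ and contain two children. A minimum bipartition of $U$ therefore has weight at most $\lambda(S)$ and splits no child. Applying this $r_S-1$ times shows that the pairs with $\lca(e)=S$ weigh at most $(r_S-1)\lambda(S)$.

For $t>0$, let $K_t(v)$ be the largest cluster containing $v$ with $\lambda>t$. For any cluster $K$, the numbers $r_S-1$ over the non-singleton clusters $S\subseteq K$ sum to $|K|-1$. With $\lambda_s(v)=\max\{\lambda(S):v\in S\subseteq\cX,\ |S|>s\}$, we obtain
\[
\cost_d(\Tcon(d))\le\int_0^\infty\sum_{S:\,\lambda(S)>t}(r_S-1)|S|\,dt\le\sum_v\int_0^\infty\bigl(|K_t(v)|-1\bigr)\,dt\le\sum_v\sum_{s=1}^{n-1}\lambda_s(v).
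\]

\noindent
\emph{3. The optimal cost.} The cluster $A_s(v)$ splits every set of size greater than $s$ that contains $v$. The pairs leaving it therefore weigh at least $\lambda_s(v)$. Summing over $v$ shows that the pairs with $s_e>s$ weigh at least $\sum_v\lambda_s(v)/(2s)$. Both $\lambda_s(v)$ and $1/s$ are nonincreasing in $s$, so Chebyshev's sum inequality gives
\[
\OPT\ge\sum_v\sum_{s=1}^{n-1}\frac{\lambda_s(v)}{2s}\ge\frac{\ln n}{2n}\sum_v\sum_{s=1}^{n-1}\lambda_s(v).\qquad\qed
\]

\section{Proof of Theorem~\ref{thm:flat}}

\emph{1. Upper bounds.} We include the standard argument. Let $\Delta$ be the optimal $k$-diameter cost. The components of $\{e:d(e)\le\Delta\}$ form a cut of $\Tsl(d)$ with at most $k$ blocks. A path with the fewest edges between two vertices of this graph visits each optimal block at most twice. The cut thus has diameter at most $(2k-1)\Delta$. For $k$-median and $k$-means, some point of an optimal solution is at distance at least $\Delta/2$ from its center. The same cut therefore has ratio at most $n(4k-2)^a$.

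\medskip\noindent
\emph{2. Lower bound for $k$-diameter.} Apply Theorem~\ref{thm:cuts}(a) with $\mu$ uniform on $[0,1]$. With probability $1-o(1)$, every cut with at most $k$ blocks has a block $C$ with $W_1(\mu_C,\mu)=o(1)$. Its signals span an interval of length $1-o(1)$, so its diameter is at least $1-4\eps-o(1)$. The optimum is always at most $1/k+4\eps$. By averaging, some input has ratio at least $(1-4\eps-o(1))/(1/k+4\eps)$. Now let $\eps\to0$.

\medskip\noindent
\emph{3. Lower bound for $k$-median and $k$-means.} We may assume that $T$ is symmetric. Partition $\cX$ into a set $O$ of $k+1$ items and two sets $B_1,B_2$, each of size at least $n/3$. Let $d=1/n$ within $B_1$ and within $B_2$, and let $d=1$ on all other pairs. This is a metric with optimal cost at most $k+2$. Put $j=4k(k+1)$.

Fix a pair $e\subseteq O$, an index $i\in\{1,2\}$, and a set $J\subseteq B_i$ of size $j$. Let $d'$ be obtained by raising all distances involving $J$ to $1$. If $\lca(e)$ avoids $J$ in $T(d)$, then by consistency $T(d')$ has a cluster with trace $e$ on $e\cup J$. These $j+2$ items are interchangeable under $d'$, and distinct two-element traces of clusters are disjoint. Hence
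\[
\P\bigl(\lca(e)\cap J=\emptyset\bigr)\le\frac{j+2}2\binom{j+2}2^{-1}=\frac1{j+1}.
\]
If $|\lca(e)\cap B_i|<|B_i|/(2j)$, then a uniformly random $J$ avoids $\lca(e)$ with probability at least $1/2$. That event therefore has probability at most $2/j$. There are $k(k+1)$ choices of $(e,i)$, so with probability at least $1/2$ none of these events occurs.

In that case, consider any cut with at most $k$ blocks. Some block contains a pair $e\subseteq O$. It contains $\lca(e)$, and hence at least $n/(6j)$ items of each $B_i$. Any center is at distance $1$ from all of $B_1$ or from all of $B_2$, so the cut costs at least $n/(6j)$. The ratio is thus $\Omega(n/k^3)$. \qed

\end{document}
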